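# Confidence bounds for maximum unseen probabilities under unknown recording errors in the Bernoulli product model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the maximum unseen probability tell an investigator when every prevalent category has been found, but they presuppose that categories are recognised without error. We remove this assumption in the Bernoulli product model. Each category present in a sampling unit leaves one record, drawn from an unknown law of its own, and an independent Poisson process of unknown finite intensity adds spurious records. From the unlabelled records, kept with multiplicity, we construct a catalogue of certifiably distinct true categories and a finite-sample upper confidence bound on the prevalence of every category it omits. Validity requires nothing of the record laws and allows infinitely many categories with summable prevalences. Polynomially many units make the bound small under a quantitative linear independence condition; without such a condition, exponentially many can be needed. The condition covers arbitrary mislabelling when the probability of a correct label exceeds one half by a fixed margin. It also covers sequences of length $d$ with independent substitutions, when each letter obeys the same margin. There $O(\log d)$ units suffice at fixed accuracy and bounded mean unit size, whereas independent reads require $\exp(\Omega(d^{1/3}))$. When the linear independence is uniform, with a known constant, the minimax error is of order $n^{-1/6}$.

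## 1 Introduction

### 1.1 Background and motivation

A survey of species or genetic variants can stop when no category of appreciable prevalence is missing from its catalogue. Colombi et al. (2026a) make this precise in the Bernoulli product model, where category $j$ occurs in each sampling unit independently with probability $p_j$. They bound the largest $p_j$ among unobserved categories and stop when the bound falls below a threshold. A central practical concern of theirs is contamination by sequencing and identification errors, which they examine by simulating errors that create one-off labels.

Errors that recur pose a harder problem. An artefact of an abundant species can be more frequent than a real rare species, two species can share a label, and a long sequence may never be read correctly. It is then not enough to know that every prevalent category lies somewhere in the sample. One needs to know which categories exist and that the list is complete.

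We study this question without specifying an error mechanism. Category $j\ge1$ has an unknown prevalence $p_j\in[0,1]$ and an unknown *record law* $Q_j$ on a measurable space $\mathcal Y$. In each of $n$ independent units:

- categories are present independently, with probabilities $p_j$;
- each present category independently leaves one record with law $Q_j$;
- an independent Poisson process with unknown intensity $\Lambda$ adds spurious records.

We observe the multiset of records in each unit, but not their origins. Put
$$a_j=p_jQ_j,\qquad S=\Lambda(\mathcal Y)+\sum_jp_j,$$
and assume $S<\infty$.

Independent draws from the population, as in the abundance model, would reveal only the mixture $\Lambda+\sum_ja_j$. The grouping into units carries more information. A category cannot occur twice in one unit, so its records repel one another. We show that this repulsion can replace labels.

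### 1.2 Preview of the contributions

Our first result, Theorem 1, holds for all record laws and all finite contamination intensities. It gives a catalogue whose entries correspond to distinct true categories, estimates their measures $a_j$, and bounds the largest prevalence $M_{\max}$ outside the catalogue. It needs no bound on the number of categories and no gap between common and rare ones.

We then ask how many units make the bound small. In general the number can be exponential (Proposition 1). Theorem 2 shows that it is polynomial if the record laws of the categories with $p_j>t$, or fixed tensor powers of them, are linearly independent at a cost polynomial in $1/t$. The reason is that the data give access to the weights $p_j^m$, and a fixed power $m$ makes the tail of every summable sequence negligible against that cost.

Two consequences follow. If every category is labelled correctly with probability at least $(1+\gamma)/2$, true prevalences can be recovered in polynomial time, however the errors are distributed and without validation data (Corollary 1). If sequences undergo independent substitutions with the same margin at each site, the required sample size is logarithmic in their length, even for unknown substitution rates (Corollary 2).

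When the cost of independence is bounded by a known constant, Theorems 3 and 4 identify the minimax error as $n^{-1/6}$. Finally, Theorem 5 gives a stopping rule that is valid for all record laws. With the prescribed confidence, it terminates whenever a chosen kernel distinguishes those laws.

### 1.3 Related work

Painsky (2025) bounds unseen probabilities under multinomial sampling, and Colombi et al. (2026a) treat incidence data. Both dominate a maximum by a power sum, as we do. Colombi et al. (2026b) develop a Bayesian approach. These guarantees take the labels as given.

Recovering a distribution on sequences from independent noisy reads is the population recovery problem (Dvir et al., 2012; Wigderson and Yehudayoff, 2012). For known noise, De et al. (2016), building on Lovett and Zhang (2015), solve it in time polynomial in the support size. With unrestricted support, a fixed flip probability in $(0,1/2)$ and a fixed small accuracy, $\exp(\Omega(d^{1/3}))$ reads are necessary (Polyanskiy et al., 2017; De et al., 2017). Corollary 2 shows that this barrier is absent from the incidence model. Its proof borrows the Möbius inversion and filtering of De et al. (2016) and Lovett and Zhang (2015), and the prefix search of Dvir et al. (2012).

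The factorial cumulant identity we start from is classical (Daley and Vere-Jones, 2003). It underlies antibunching microscopy (Schwartz and Oron, 2012), and a close relative is used in discrete independent component analysis (Podosinnikova et al., 2015). Isolating a source by a ratio of cumulants is familiar from blind deconvolution (Shalvi and Weinstein, 1990). Whitening and random contraction are standard tensor methods (Leurgans et al., 1993; Anandkumar et al., 2014), and nonparametric versions exist for records known to share an origin (Song et al., 2014; Vandermeulen and Scott, 2019). The recovery guarantees in that literature concern finitely many components. Here their number is unrestricted, the weights may decay arbitrarily, and completeness is certified from the data.

### 1.4 Other applications

The same sampling scheme describes capture–recapture with uncertain identification, if an individual is captured at most once per occasion (compare Link et al., 2010). It also describes repeated scans of static targets with missed detections, Poisson clutter and unknown data association (Mahler, 2007). There Theorem 1 bounds the detection probability of any target missing from the map, without a model for the measurement errors.

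## 2 Arbitrary record laws

Throughout, $\alpha\in(0,1)$ and $\bar S\ge\max(S,1)$ is a known bound. One extra unit can supply it. If that unit has $N_0$ records, then $\mathbb Ee^{-N_0}\le e^{-S/2}$, so $S\le2\{N_0+\log(1/\alpha)\}$ with probability at least $1-\alpha$. All proofs are in the Appendix.

### 2.1 Estimating power sums

A *dictionary of order $m$* is a finite list of measurable maps $\phi_i$ from $\mathcal Y^m$ into the unit balls of separable Hilbert spaces. A *test* is a combination $f=\sum_i\langle w_i,\phi_i\rangle$, identified with its coefficients. Its norm is $\|f\|=\sum_i\|w_i\|$, so $|f|\le\|f\|$ pointwise. Examples are a finite set of bounded real functions, or the feature map of one bounded kernel.

We fix two dictionaries, containing $D$ maps in total. The first has order $m$ and serves to separate categories. The second has order one, includes the constant $1$, and serves to describe them; its tests are called *descriptors*. When $\mathcal Y$ is a countable set of labels, the second dictionary consists of $1$ and $y\mapsto e_y\in\ell_2(\mathcal Y)$. We write $a(g)=\int g\,da$ and
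$$\|\hat a-a\|_*=\sup\{|\hat a(g)-a(g)|:g\text{ a descriptor},\ \|g\|\le1\}.$$

A list $\hat a_1,\dots,\hat a_K$ is *$(\delta,\varepsilon)$-correct* if there are distinct categories $j_1,\dots,j_K$ of positive prevalence with
$$\max_i\|\hat a_i-a_{j_i}\|_*\le\delta,\qquad M_{\max}:=\sup_{j\notin\{j_1,\dots,j_K\}}p_j\le\varepsilon .$$

For a test $f$ of order $m$, define its response to category $j$ by
$$u_j(f)=p_j^m\,Q_j^{\otimes m}(f).$$
For a descriptor put $u_j(g)=a_j(g)$. For $s\in\{2,3\}$ and tests from either dictionary, let
$$\kappa(f_1,\dots,f_s)=\sum_j\prod_{i=1}^su_j(f_i).$$
The individual responses are hidden, but these sums can be estimated, and they do not depend on $\Lambda$.

**Lemma 1.** *There are symmetric multilinear estimators $\hat\kappa$ and an event $\mathcal E$ of probability at least $1-\alpha$ on which, for $s=2,3$ and all tests simultaneously,*
$$|\hat\kappa(f_1,\dots,f_s)-\kappa(f_1,\dots,f_s)|\le\zeta\prod_i\|f_i\|,\qquad \zeta=C_m\bar S^{3m}\sqrt{\frac{\log(D/\alpha)}n}.$$
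*The constant $C_m$ is computable and depends only on $m$.*

### 2.2 A data-dependent bound

A sequence whose squares and cubes both sum to nearly one is close to a coordinate vector. This lets us check from the data that a test responds to a single category.

Call a test $f$ from the first dictionary *normalised* if $\hat\kappa(f,f)+2\zeta\|f\|^2=1$. Its *defect* is then
$$\eta(f)=1-\hat\kappa(f,f,f)+\zeta\|f\|^3.$$
For $0<\delta\le1/25$, a *$\delta$-detector* is a normalised test with $\eta(f)\le\delta/4$. A *catalogue* is a list of $\delta$-detectors $f_1,\dots,f_K$ with $\hat\kappa(f_i,f_{i'})\le1/2$ for $i\ne i'$. It is *maximal* if no detector can be added. Define
$$\hat a_i(g)=\hat\kappa(f_i,f_i,g),\qquad \hat p_i=\hat a_i(1),\qquad U_n=\Big\{\hat\kappa(1,1)+\zeta-\sum_{i=1}^K(\hat p_i-\delta)_+^2\Big\}_+^{1/2}.$$

**Theorem 1.** *Let the record laws and $\Lambda$ be arbitrary, with $S\le\bar S$. On $\mathcal E$, every catalogue, however it is selected from the data, is $(\delta,U_n)$-correct. More precisely,*
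$$M_{\max}\le U_n\le\{2\zeta+S(4\delta+M_{\max})\}^{1/2}.\tag{1}$$

Thus a poor dictionary or an unsuccessful search can lengthen the interval $[0,U_n]$ but cannot invalidate it. The second inequality shows that the data recognise a nearly complete catalogue as such.

### 2.3 Impossibility of a uniform polynomial rate

Distinctness of the record laws does not give a polynomial sample size.

**Proposition 1.** *For every $k\ge2$ there are two populations on three labels, each having $k$ categories of prevalence $1/k$, distinct record laws and no contamination, with the following property. Any procedure that is $(1/(3k^2),1/(2k))$-correct with probability at least $2/3$ under both needs $n\ge k^k/3$.*

The construction adapts the cosine configurations used by Diakonikolas et al. (2016) for Poisson binomial distributions.

## 3 Linearly independent record laws

### 3.1 A polynomial sample size

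A dictionary of order $b$ *resolves level $t$ at cost $B$* if every $j$ with $p_j>t$ has a test $f_j$ satisfying
$$\|f_j\|\le B,\qquad Q_l^{\otimes b}(f_j)=\mathbf 1\{l=j\}\quad\text{whenever }p_l>t.$$
The tests $f_j$ are unknown, and nothing is asked of the rarer categories. We may regard the dictionary as having any order $m\ge b$ by ignoring the last $m-b$ arguments. This multiplies the response to category $l$ by $p_l^{m-b}$.

**Theorem 2.** *Let $A\ge1$, $c\ge0$ and $0<\delta\le1/25$. Put*
$$m=\max(b,\lceil c\rceil+3),\qquad t=\frac{\delta^{m+1}}{C_0A\bar S^2},$$
*where $C_0$ is a sufficiently large absolute constant. Suppose that a dictionary of order $b$ resolves level $t$ at cost $At^{-c}$, and use it at order $m$. There is a constant $C$, depending only on $m$, such that the following hold on $\mathcal E$ when $n\ge(A\bar S/\delta)^C\log(D/\alpha)$.*

*(i) Every maximal catalogue has $M_{\max}\le\delta$ and $U_n\le(7\bar S\delta)^{1/2}$.*

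*(ii) If the dictionary is the feature map of one kernel, a randomised algorithm finds a catalogue with these two properties with conditional probability at least $1-\alpha$. For fixed $m$, it uses a number of kernel evaluations and linear algebra operations polynomial in $n$ and the number of records.*

### 3.2 Misidentified labels and misread sequences

In this subsection categories are named by elements of $\mathcal Y$, and $\gamma,\varepsilon\in(0,1]$ are known. An estimator $\hat p$ *recovers the population to accuracy $\varepsilon$* if
$$\sup_x|\hat p_x-p_x|\le\varepsilon\qquad\text{and}\qquad \hat p_x=0\text{ whenever }p_x=0.$$
Its support then contains every category of prevalence above $\varepsilon$ and no artefact.

**Corollary 1.** *Let $\mathcal Y$ be countable, and suppose that $Q_x(\{x\})\ge(1+\gamma)/2$ whenever $p_x>0$. For an absolute constant $C$,*
$$n\ge\{2\bar S/(\gamma\varepsilon)\}^C\log(2/\alpha)$$
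*units suffice to recover the population to accuracy $\varepsilon$, in polynomial time and with probability at least $1-\alpha$.*

Errors may land on the labels of other true categories, and spurious labels may be more frequent than all true ones.

For sequences, let $\mathcal Y=\Sigma^d$ with $|\Sigma|=q\ge2$, and
$$Q_x(\{y\})=\prod_{i=1}^dW_i(x_i,y_i),\qquad W_i(\sigma,\sigma)\ge\frac{1+\gamma}2\quad\text{for all }i,\sigma,\tag{2}$$
where the $W_i$ are stochastic matrices. The probability of an entirely correct read may be exponentially small in $d$.

**Corollary 2.** *Under (2), with the matrices $W_i$ unknown,*
$$n\ge(2\bar S/\varepsilon)^{C(q,\gamma)}\log(2d/\alpha)$$
*units suffice to recover the population to accuracy $\varepsilon$ with probability at least $1-\alpha$. If the matrices are known, this can be done in polynomial time.*

For comparison, take binary sequences, a known flip probability in $(0,1/2)$, $\Lambda=0$ and $S=1$. At a fixed small accuracy, $O(\log d)$ incidence units achieve what requires $\exp(\Omega(d^{1/3}))$ independent reads, although a unit contains only one read on average.

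### 3.3 The rate at bounded cost

If the cost stays bounded as $t$ decreases, order $m=1$ suffices and the error can be determined sharply.

**Theorem 3.** *Suppose that a dictionary of order one resolves level $0$ at a known cost $B\ge1$. There is an estimator that, on $\mathcal E$, is $(\varepsilon_n,\varepsilon_n)$-correct, where*
$$\varepsilon_n=18B^2\zeta^{1/3}=O\Big(B^2\bar S\,\Big\{\frac{\log(D/\alpha)}n\Big\}^{1/6}\Big).$$
*Each listed category also satisfies $\|\hat a_i-a_{j_i}\|_*\le48B^3\zeta/p_{j_i}^2$.*

Each fixed category is therefore estimated at the parametric rate.

As an example, assume the hypothesis of Corollary 1 and also that $\sum_{x\ne y:\,p_x>0}Q_x(\{y\})\le(1-\gamma)/2$ for each true label $y$. By Schur's test, the confusion matrix on the true labels is within $1-\gamma$ of the identity in operator norm. Hence Theorem 3 applies to $y\mapsto e_y$ with $B=1/\gamma$.

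### 3.4 A matching lower bound

**Theorem 4.** *For every $n$ there are two populations on two labels, with $S\le3$ and satisfying the preceding example with $\gamma=1/4$, such that no procedure is $(\varepsilon,\varepsilon)$-correct with probability at least $2/3$ under both, for $\varepsilon=n^{-1/6}/30$.*

The two populations have the same first and second moments. Distinguishing them requires a third cumulant of size $\varepsilon^3$, which explains the exponent.

## 4 Stopping rules based on $M_{\max}$

Fix $\varepsilon\in(0,1]$ and a feature map $\psi$ on $\mathcal Y$ whose tests include the constant function. Use $1$ and $\psi$ for the descriptors, and set $\delta=\varepsilon^2/(25\bar S)$.

At stage $s=1,2,\dots$, take the first $2^s$ units. For each $m\le s$, form a maximal catalogue from the dictionary $(\psi^{\otimes b})_{1\le b\le m}$ at order $m$, with $\alpha$ replaced by $\alpha/(2s^3)$. Stop when one of these catalogues has $U_n\le\varepsilon$, and report it.

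**Theorem 5.** *For every population with $S\le\bar S$, the following statements hold together with probability at least $1-\alpha$.*

*(i) If the rule stops, its catalogue is $(\delta,\varepsilon)$-correct.*

*(ii) If the means $Q_j(\psi)$ of the categories with $p_j>0$ are distinct, the rule stops.*

*(iii) If $\psi^{\otimes b}$ resolves every level $t\in(0,1)$ at cost $At^{-c}$, for some $b\ge1$, $A\ge1$ and $c\ge0$, the rule stops within $(2A\bar S/\varepsilon)^{C(b,c)}\log(2/\alpha)$ units.*

The rule does not use $A$, $b$ or $c$. With a characteristic kernel, part (ii) asks only that different categories have different record laws. The theorem concerns the number of units; it makes no claim about the time needed to find maximal catalogues.

## 5 Discussion

In the Bernoulli product model, independence between categories is enough to certify a catalogue and its completeness without reliable labels. The conclusions depend on that independence and on there being one record per presence. Multiplicities also matter: if repeated labels are collapsed, a Poisson artefact on a label of its own has the same law as a true category.

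The exponents in Theorem 2 are large, and we make no claim about practical sample sizes. The sharp rate of Theorem 3 requires a known bounded cost. We do not determine the best rate for a bound valid under all record laws, nor a polynomial-time method for Corollary 2 with unknown matrices.

# Appendix

Write $u(f)=(u_j(f))_j\in\ell_2$, and let $e_j$ be the coordinate vectors.

## A1 Proofs for Section 2

**Proof of Lemma 1.** *Step 1: an unbiased measure.* Fix $2\le r\le3m$ and bounded functions $h_1,\dots,h_r$. Taking the product over the records $Y$ of one unit,
$$G(z):=\mathbb E\prod_Y\Big(1+\sum_iz_ih_i(Y)\Big)=e^{\sum_iz_i\Lambda(h_i)}\prod_j\Big(1+\sum_iz_ia_j(h_i)\Big).$$
Since $r\ge2$, the coefficient of $z_1\cdots z_r$ in $\log G$ is
$$(-1)^{r-1}(r-1)!\sum_j\prod_ia_j(h_i).$$

For $I\subseteq\{1,\dots,r\}$, let $N_I$ be the counting measure on $\mathcal Y^I$ of all tuples of distinct records in the unit. Records are distinguished as occurrences, even when their values agree. The coefficient of $\prod_{i\in I}z_i$ in $G$ is $\mathbb EN_I(\bigotimes_{i\in I}h_i)$.

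Now take $r$ units. For a partition $\pi$ of $\{1,\dots,r\}$, order the blocks by their least elements and form $N_\pi=\bigotimes_{I\in\pi}N_I$, using the $l$th unit for the $l$th block. Put
$$\Xi=\frac{(-1)^{r-1}}{(r-1)!}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,N_\pi .$$
Independence and the moment–cumulant formula give $\mathbb E\Xi=\sum_ja_j^{\otimes r}$ on product functions, and hence as finite signed measures.

Let $N$ be the number of records in the $r$ units. Different partitions use different tuples, and all coefficients have modulus at most one, so $\Xi$ has total variation at most $N^r$. The $l$th factorial moment of $N$ is at most $(rS)^l$. Thus $\mathbb EN^{2r}\le\sigma^2:=C'_m\bar S^{6m}$.

*Step 2: concentration.* For a pair or triple of dictionary maps, integrate their tensor product against $\Xi$, with $r$ the sum of their orders. This gives an unbiased estimate of the Hilbert space tensor representing $\kappa$ on those maps, with second moment at most $\sigma^2$.

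Use the median-of-means construction (Hsu and Sabato, 2016). Form $J=\lceil8\log(2D^3/\alpha)\rceil$ independent averages, each of $n'=\lfloor n/(3mJ)\rfloor$ such estimates. By the inequalities of Chebyshev and Hoeffding, more than half lie within $2\sigma/\sqrt{n'}$ of the target, except with probability $e^{-J/8}$. Select the average that is the centre of the smallest ball containing more than half of them. By the triangle inequality its error is at most $6\sigma/\sqrt{n'}$.

Take a union bound over the at most $2D^3$ pairs and triples, extend multilinearly, and symmetrise. If $n'=0$, use $\hat\kappa=0$, which suffices because $\zeta\ge\bar S$ for large $C_m$. ∎

**Proof of Theorem 1.** Let $f$ be a detector, and put $u=u(f)$ and $\eta=\eta(f)\le1/100$. On $\mathcal E$,
$$\sum_lu_l^2+\zeta\|f\|^2\le1,\qquad\sum_lu_l^3\ge1-\eta .$$
Since $\sum_lu_l^3\le(\max_lu_l)\sum_lu_l^2$, there is a unique index $j=j(f)$ with
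$$u_j\ge1-\eta,\qquad\sum_{l\ne j}u_l^2+\zeta\|f\|^2\le1-u_j^2\le2\eta.\tag{A1}$$
In particular $p_j>0$.

For two detectors, (A1) and the Cauchy–Schwarz inequality give $\hat\kappa(f,f')\ge0.99^2-0.02$ if $j(f)=j(f')$, and $\hat\kappa(f,f')\le2\sqrt{0.02}$ otherwise. Hence
$$j(f)=j(f')\iff\hat\kappa(f,f')>1/2.\tag{A2}$$
The categories $j_i=j(f_i)$ of a catalogue are therefore distinct. For a descriptor with $\|g\|\le1$,
$$|\hat\kappa(f,f,g)-a_j(g)|\le(1-u_j^2)+\sum_{l\ne j}u_l^2+\zeta\|f\|^2\le4\eta\le\delta .$$

It follows that $(p_{j_i}-2\delta)_+\le(\hat p_i-\delta)_+\le p_{j_i}$. We have $\kappa(1,1)=\sum_jp_j^2$ and $p^2-(p-2\delta)_+^2\le4\delta p$. Consequently,
$$\sum_{j\text{ unlisted}}p_j^2\le U_n^2\le2\zeta+4\delta S+\sum_{j\text{ unlisted}}p_j^2 .$$
The sum lies between $M_{\max}^2$ and $SM_{\max}$, which proves (1). ∎

By (A1), $\|f\|\le\zeta^{-1/2}$ and so $p_{j(f)}^m\ge0.99\sqrt\zeta$. Only finitely many categories can thus have detectors. On $\mathcal E$ maximal catalogues exist, and by (A2) each lists every category that has a detector.

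**Proof of Proposition 1.** On $\{0,1,2\}$ let $Q_\theta(\{y\})=\{1+\cos(\theta+2\pi y/3)\}/3$. Give category $j\in\{1,\dots,k\}$ the law $Q_{\varphi+2\pi j/k}$. The two populations have $\varphi=0$ and $\varphi=\pi/k$.

The probability of a given multiset of $r$ records is a trigonometric polynomial in $\varphi$ of degree at most $r$. It has period $2\pi/k$, so it is constant when $r<k$. The laws of one unit therefore differ by at most $k^{-k}$ in total variation.

Any two measures $a_j$ from different populations have $\ell_2$ distance at least $k^{-1}\sqrt{2/3}\,\sin(\pi/2k)>2/(3k^2)$. No list is correct for both populations, so success requires $nk^{-k}\ge1/3$. ∎

## A2 Proofs for Section 3

**Lemma A1.** *On $\mathcal E$, suppose that $\|u(f)-e_j\|_2\le\rho$ and $\|f\|\le R$, where $R\ge1$ and $6\rho+7\zeta R^3\le1/100$. Then a positive multiple of $f$ is a detector for $j$ with defect at most $6\rho+7\zeta R^3$.*

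*Proof.* Put $N^2=\hat\kappa(f,f)+2\zeta\|f\|^2$. Then $0<\|u(f)\|_2\le N\le1+\rho+\frac32\zeta R^2$. Also
$$\hat\kappa(f,f,f)-\zeta\|f\|^3\ge(1-\rho)^3-\rho^3-2\zeta R^3\ge1-3\rho-2\zeta R^3.$$
Multiply by $N^{-3}\ge1-3\rho-\frac92\zeta R^2$ to bound the defect of $f/N$. Its largest response is at $j$. ∎

**Proof of Theorem 2.** Put
$$R=At^{-c}\delta^{-m},\qquad\lambda=2\bar St^{2m-1},\qquad\rho=R\sqrt\lambda,\qquad k=\bar S/t .$$
Since $m-2-c\ge1$,
$$\rho k^{3/2}=\sqrt2A\bar S^2\delta^{-m}t^{m-2-c}\le\sqrt2\,\delta/C_0.\tag{A3}$$
In particular $1\le R\le\lambda^{-1/2}$. For suitable $C$, the sample size ensures $\zeta\le\lambda^2$. Then $\zeta\lambda^{-3/2}\le\rho$, $\zeta<\lambda/2$ and $\zeta\le\delta$.

*Part (i).* If $p_j>\delta$, the test $f=f_j/p_j^m$ satisfies
$$\|f\|\le R,\qquad\|u(f)-e_j\|_2^2\le R^2\sum_{p_l\le t}p_l^{2m}\le\rho^2/2.\tag{A4}$$
Lemma A1 gives a detector for $j$ with defect at most $13\rho\le\delta/4$. Every maximal catalogue thus has $M_{\max}\le\delta$, and (1) gives $U_n^2\le7\bar S\delta$.

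*Part (ii), Step 1: whitening.* Tests now form a Hilbert space. The operator representing $\kappa(\cdot,\cdot)$ is the sum of an operator of rank at most $k$, from the categories with $p_l>t$, and one of norm at most $\lambda/2$. The operator representing $\hat\kappa(\cdot,\cdot)$ therefore has $k'\le k$ eigenvalues that are at least $\lambda$.

Divide the corresponding eigenvectors by the square roots of their eigenvalues, and use them as the columns of a map $V$ on $\mathbb R^{k'}$. Put $\Gamma x=u(Vx)$ and $T(x,y,z)=\hat\kappa(Vx,Vy,Vz)$. Then $\|V\|\le\lambda^{-1/2}$, and for unit vectors $x,y,z$,
$$\|\Gamma^*\Gamma-I\|\le\rho,\qquad\Big|T(x,y,z)-\sum_l(\Gamma x)_l(\Gamma y)_l(\Gamma z)_l\Big|\le\rho.\tag{A5}$$
Write $T(z)$ for the symmetric matrix $T(z,\cdot,\cdot)$.

Fix $j$ with $p_j>\delta$. Decompose the test in (A4) as $Vx+f'$, with $f'$ orthogonal to the retained eigenvectors. Then $\|u(f')\|_2^2\le(\lambda+\zeta)R^2\le2\rho^2$, so $\|\Gamma x-e_j\|_2\le3\rho$. By (A5), the unit vector $w=x/|x|$ satisfies $\|\Gamma w-e_j\|_2=O(\rho)$. Here and below the implied constants are absolute.

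For unit $y$ we get $(\Gamma y)_j=\langle\Gamma y,\Gamma w\rangle+O(\rho)=\langle y,w\rangle+O(\rho)$. Substitution in (A5) yields
$$\|T(w)-ww^\top\|=O(\rho).\tag{A6}$$

*Step 2: a random contraction.* Draw $z\sim N(0,I)$ and write $z=z_0w+z'$ with $z'\perp w$. Let $P$ project onto $w^\perp$. Symmetry gives $T(z')w=T(w)z'$, so (A6) implies
$$\|T(z)-z_0ww^\top-PT(z')P\|=O(\rho|z|).$$
The variable $z_0$ is standard normal and independent of $z'$. With probability at least $4/5$, it is at distance at least $1/(4k)$ from every eigenvalue of $PT(z')P$ on $w^\perp$. Also $|z|\le2\sqrt k$ with probability at least $3/4$.

On both events, (A3) makes the perturbation small relative to the gap. By the Davis–Kahan theorem, $T(z)$ has a simple eigenvalue with a unit eigenvector $\hat w$ satisfying $|\hat w-w|=O(\rho k^{3/2})$. Hence
$$\|u(V\hat w)-e_j\|_2=O(\delta/C_0),\qquad\|V\hat w\|\le\lambda^{-1/2}.$$
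For large $C_0$, Lemma A1 shows that normalising $V\hat w$ gives a $\delta$-detector for $j$.

*Step 3: the algorithm.* Draw $\lceil\log_2\{\bar S/(\delta\alpha)\}\rceil$ independent vectors $z$. For each, compute an eigenbasis of $T(z)$ and normalise $\pm V\hat w$ for every basis vector $\hat w$. Keep the $\delta$-detectors and remove duplicates by (A2).

There are at most $\bar S/\delta$ categories with $p_j>\delta$, and each draw finds any given one with probability at least $1/2$. All are therefore found with probability at least $1-\alpha$. The estimated tensors are sums of polynomially many products of observed feature vectors, so every step can be computed from their Gram matrix. ∎

**Proof of Corollary 1.** Use the map $y\mapsto e_y$. On $J=\{x:p_x>t\}$, the matrix $(Q_x(\{y\}))_{x,y\in J}$ is diagonally dominant by rows with margin $\gamma$. Its inverse has $\ell_\infty$ operator norm at most $1/\gamma$. The columns of the inverse, extended by zero, are resolving tests with $\ell_2$ norm at most $\gamma^{-1}(\bar S/t)^{1/2}$.

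Apply Theorem 2(ii) with $b=1$, $c=1/2$, $A=\sqrt{\bar S}/\gamma$, $\delta=\gamma\varepsilon/25$, and $\alpha/2$ in place of $\alpha$. Retain the entries with $\hat p_i\ge\varepsilon/2$. The category $x$ of such an entry has $p_x\ge\varepsilon/4$, so $\gamma p_x/2>3\delta/2$. It is therefore the unique label $y$ with $\hat a_i(\mathbf 1_{\{y\}})>\hat p_i/2$. Assign $\hat p_i$ to that label, and zero to all labels not obtained in this way. The latter have prevalence at most $\varepsilon/2+\delta\le\varepsilon$. ∎

**Proof of Corollary 2.** *Step 1: a dictionary.* For an integer $k\ge2$, put $w=\lceil\log_2k\rceil$ and $b=1+\lceil10/\gamma^2\rceil$. Take all products of at most $k$ indicator functions on $\mathcal Y^b$, each depending on the $b$ reads through at most $w$ sites. As descriptors take $1$ and the functions $\mathbf 1\{y_i=\sigma\}$. Neither dictionary depends on the $W_i$, and $\log D\le k^{C(q,\gamma)}\log(2d)$.

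*Step 2: approximately resolving tests.* Let $\mathcal F$ contain at most $k$ sequences, and fix $s\in\mathcal F$. Put $z_i(\sigma)=\mathbf 1\{\sigma\ne s_i\}$ and $\tilde z_i=W_i^{-1}z_i$. Under $Q_x$, the variable $\tilde z_i(Y_i)$ has mean $z_i(x_i)$. Diagonal dominance and $W_i^{-1}1=1$ give $|\tilde z_i-1/2|\le1/(2\gamma)$.

Let $\Delta(x)=\{i:x_i\ne s_i\}$. Call $x\in\mathcal F$ *near* if $|\Delta(x)|\le w$, and *far* otherwise. Let $\mathcal D$ consist of all subsets of the sets $\Delta(x)$ with $x$ near, so $|\mathcal D|\le2k^2$. Define
$$H_s(y)=\sum_{I\in\mathcal D}(-1)^{|I|}\prod_{i\in I}\tilde z_i(y_i).$$
Then $Q_x(H_s)=\sum_{I\in\mathcal D,\,I\subseteq\Delta(x)}(-1)^{|I|}$. This equals $\mathbf 1\{x=s\}$ for near $x$, and has modulus at most $2k^2$ for every $x\in\Sigma^d$.

For each far $x$, choose $w$ sites in $\Delta(x)$ and average $\tilde z_i$ over those sites and over reads $2,\dots,b$. Let $F_s$ be the indicator that all these averages are below $1/2$. The average associated with $x$ has mean $0$ under $s$ and mean $1$ under $x$. In either case, Hoeffding's inequality bounds the probability that it falls on the wrong side of $1/2$ by $e^{-(b-1)w\gamma^2/2}\le k^{-5}$.

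Put $\Phi_s=H_s(y^1)F_s(y^2,\dots,y^b)$ and $v_s(x)=Q_x^{\otimes b}(\Phi_s)$. The two factors are independent, and expanding $H_s$ in indicators bounds the norm. We obtain
$$|v_s(x)-\mathbf 1\{x=s\}|\le2k^{-3}\ \ (x\in\mathcal F),\qquad\sup_x|v_s(x)|\le2k^2,\qquad\|\Phi_s\|\le2k^2(q/\gamma)^w.\tag{A7}$$

*Step 3: unknown matrices.* The matrix $(v_s(x))_{x,s\in\mathcal F}$ is within $1/2$ of the identity in $\ell_1$ operator norm. Inverting it gives exact resolving tests of norm at most $4(q/\gamma)k^c$, where $c=2+\log_2(q/\gamma)$.

Set $A=4(q/\gamma)(2\bar S)^c$ and $\delta=\gamma\varepsilon/25$. Take $t$ from Theorem 2 and $k=\lceil\bar S/t\rceil$. The choice $\mathcal F=\{x:p_x>t\}$ shows that the dictionary resolves level $t$ at cost $At^{-c}$. Apply Theorem 2(i), and decode each site by the majority rule in the proof of Corollary 1.

*Step 4: known matrices.* The tests $\Phi_s$ are now computable. Use order $b\ge11$, and put
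$$t=\frac{(\varepsilon/4)^{2b}}{C_q\bar S^6},\qquad L=\lceil\bar S/t\rceil,\qquad k=2qL,\qquad\lambda=4k^5\bar St^{2b-1},$$
with $C_q$ large. Then $\lambda\le t^b/12$.

Starting from the empty prefix, maintain at most $2L$ prefixes of a common length. Extend each by every letter to obtain $\mathcal F$, and apply Step 2 to these prefixes. With $v(x)=(v_s(x))_{s\in\mathcal F}$, the matrix $\hat M=(\hat\kappa(\Phi_s,\Phi_{s'}))$ estimates
$$M=\sum_xp_x^{2b}v(x)v(x)^\top .$$
By (A7), the stated sample size ensures $\|\hat M-M\|\le\lambda$ on $\mathcal E$, simultaneously for all $\mathcal F$. The terms with $p_x\le t$ have total norm at most $\lambda$. Hence the projection $P$ onto the eigenvectors of $\hat M$ with eigenvalues above $2\lambda$ has rank at most $L$. Retain the prefixes with $|Pe_s|^2\ge1/2$; there are at most $2L$.

Suppose that $p_x\ge\sqrt t$ and that $x$ has prefix $s\in\mathcal F$. Since $M\succeq t^bv(x)v(x)^\top$, we have $t^b|(I-P)v(x)|^2\le3\lambda$. Therefore
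$$|(I-P)e_s|\le\tfrac12+2k^{-5/2}<2^{-1/2},$$
and $s$ is retained. By induction the final list contains every such $x$.

For $s$ in the final list, (A7) gives
$$|\hat M_{ss}-p_s^{2b}|\le\lambda+5\bar Sk^{-3}+4k^4\bar St^{b-1/2}\le(\varepsilon/4)^{2b}.$$
Thus $(\hat M_{ss})_+^{1/(2b)}$ is within $\varepsilon/4$ of $p_s$. Report it when it exceeds $\varepsilon/2$, and report zero for every other sequence. Each $\Phi_s$ involves polynomially many dictionary maps, and $\hat\kappa$ is computed entry by entry, so the running time is polynomial. ∎

**Proof of Theorem 3.** Put $t=B(700\zeta)^{1/3}$. If $p_j\ge t$, the test $f_j/p_j$ has response $e_j$ and norm at most $R=B/p_j$. Its normalising factor is at least one. By Lemma A1, its normalised version $f_j^\circ$ satisfies
$$\|f_j^\circ\|\le R,\qquad\eta(f_j^\circ)\le7\zeta R^3\le1/100.$$

Partition all $(1/25)$-detectors into classes by (A2). List the classes containing a test of norm at most $1/(2t)$. Since $0.99\le u_j(f)\le p_j\|f\|$, each listed category has $p_j\ge t$. Every category with $p_j\ge2Bt$ is listed, and $2Bt\le18B^2\zeta^{1/3}$.

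For a listed class with category $j$ and a descriptor $g\ge0$, set
$$\bar a(g)=\inf_{f\text{ in the class}}\frac{\hat\kappa(f,f,g)+\zeta\|f\|^2\|g\|}{\{1-\eta(f)\}^2}.$$
Each numerator is at least $u_j(f)^2a_j(g)$, so (A1) gives $\bar a(g)\ge a_j(g)$. Choosing $f=f_j^\circ$ gives
$$\bar a(g)\le\{a_j(g)+2\zeta R^2\|g\|\}(1+21\zeta R^3)\le a_j(g)+24\|g\|B^3\zeta/p_j^2 .$$
For $\|g\|\le1$, report $\hat a(g)=\bar a(1+g)-\bar a(1)$. Both terms overestimate their targets, so the error is at most $48B^3\zeta/p_j^2\le t$. ∎

**Proof of Theorem 4.** Let $\theta=n^{-1/6}/28$, and write measures on $\{1,2\}$ as vectors. The first population has
$$a_1=(5\theta,3\theta),\qquad a_2=(0,4\theta),\qquad\Lambda=(1+2\theta,1).$$
The second is its mirror image under exchange of the labels. Both satisfy the hypotheses. The mass that $a_1$ puts on label $2$ differs by at least $2\theta$ from that of either category in the second population. Since $\varepsilon<\theta$, no list is correct for both.

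A unit is a pair of counts $(N_1,N_2)$. In the first population,
$$\mathbb E(1+z_1)^{N_1}(1+z_2)^{N_2}=e^{z_1+z_2}F(z),\qquad F(z)=e^{2\theta z_1}(1+5\theta z_1+3\theta z_2)(1+4\theta z_2).$$
In the second, $F$ is replaced by $F'(z_1,z_2)=F(z_2,z_1)$. Up to degree two,
$$\log F=7\theta(z_1+z_2)-\tfrac12\theta^2(25z_1^2+30z_1z_2+25z_2^2).$$
This expression is symmetric, so the Taylor coefficients satisfy $F_\beta=F'_\beta$ for $|\beta|\le2$. All of them lie in $[0,(7\theta)^{|\beta|}/\beta!]$.

Let $\Pi$ be the law of two independent Poisson variables with mean one, and let $L,L'$ be the densities of the two unit laws with respect to $\Pi$. The product Charlier polynomials $C_\beta$ are orthogonal under $\Pi$, with squared norms $\beta!$, and
$$\mathbb E_\Pi\big[C_\beta(1+z_1)^{N_1}(1+z_2)^{N_2}\big]=z^\beta e^{z_1+z_2}.$$
Hence $L=\sum_\beta F_\beta C_\beta$, and likewise for $L'$. Restricting to units in which neither category is present shows that $L'\ge(1-12\theta)e^{-2\theta}\ge1/2$. Therefore
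$$\mathbb E_\Pi\frac{(L-L')^2}{L'}\le2\sum_{r\ge3}\frac{(98\theta^2)^r}{r!}\le\frac{(98\theta^2)^3}2=\frac1{1024\,n}.$$
The Kullback–Leibler divergence between the samples is at most $1/1024$. By Pinsker's inequality their total variation distance is less than $1/3$, which proves the claim. ∎

## A3 Proof for Section 4

**Proof of Theorem 5.** The events of Lemma 1 hold for all pairs $m\le s$ with probability at least $1-\sum_s\alpha/(2s^2)>1-\alpha$. Work on their intersection. Part (i) follows from Theorem 1.

For part (ii), fix $j$ with $p_j>\delta$. Only finitely many $l\ne j$ have $p_l>\delta/2$. For each of them, distinctness of the means gives a test $g_l$ of $\psi$ with $Q_j(g_l)=1$ and $Q_l(g_l)=0$. Let $f_j$ be their tensor product, or the constant test if there are none. At any sufficiently large order $m$,
$$\|u(f_j/p_j^m)-e_j\|_2^2\le\|f_j\|^2\sum_{p_l\le\delta/2}(p_l/\delta)^{2m}\le\|f_j\|^2\,\frac S\delta\,2^{1-2m}.$$
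Choose one $m$ that makes this at most $(\delta/48)^2$ for the finitely many $j$ with $p_j>\delta$. For this $m$, $\zeta\to0$ as $s\to\infty$. By Lemma A1, all these categories eventually have $\delta$-detectors. Once also $\zeta\le\delta$, (1) gives $U_n^2\le7\bar S\delta<\varepsilon^2$, and the rule stops.

For part (iii), take $m=\max(b,\lceil c\rceil+3)$, for which $D=m+2$. Theorem 2(i) forces the rule to stop once
$$s\ge m\qquad\text{and}\qquad 2^s\ge(A\bar S/\delta)^C\log\{2s^3(m+2)/\alpha\}.$$
Since $\delta=\varepsilon^2/(25\bar S)$, the first such $s$ satisfies the stated bound after enlarging $C(b,c)$. ∎
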